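# The Price of Symmetry in Analytic LISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperLISTA bases its momentum and conjugate-gradient steps on a weight $W=G^TGA$, which makes the Jacobian $W^TA$ symmetric. We determine how much this restriction can cost. Consider dictionaries with $m$ rows on which ALISTA, with an unrestricted low-coherence weight, halves its error bound in every layer. With the best symmetric weight and the support given, the worst-case number of layers per halving is of order $m$ for a constant step size and $m^{1/2}$ with momentum. With instance-optimal parameters, the first halving takes $m^{1/3}$ layers, up to logarithmic factors. All three exponents are sharp. The $m^{1/3}$ lower bound also holds for the full thresholded network, provided its iterates stay sparse. We also find, up to absolute constants, the best restricted condition number that preconditioning can guarantee for a dictionary of low generalized coherence.

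## 1 Introduction

We consider the recovery of an $s$-sparse vector $x^*\in\mathbb R^n$ from $b=Ax^*$, where $A\in\mathbb R^{m\times n}$ has unit columns. LISTA [13] solves this problem by training a fixed number of thresholding iterations. Its analytic version, ALISTA [17], applies one precomputed matrix $W^T$ to the residual in every layer. Its convergence proof needs $W^TA$ to be entrywise close to the identity, and symmetry plays no role.

Chen, Liu, Wang and Yin [9] restrict the weight to $W=G^TGA$. Each update then follows the gradient of $\frac12\|G(Ax-b)\|^2$. They use this structure to obtain a faster rate from momentum and superlinear convergence from instance-optimal parameters. On Gaussian dictionaries they observe almost no loss from the restriction. Their theorems, however, are stated in terms of the coherence of $GA$, and do not compare it with the coherence that an unrestricted weight achieves.

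### 1.1 Related Works

Unrestricted weights appear as sensing dictionaries [20], as certificates for $\ell_1$ recovery [14], in oblique pursuits [16], and in the theory of LISTA [8, 17]. Weights built from an $m\times m$ preconditioner appear in optimized projections [11] and Ada-LISTA [1]. Xin et al. [23] explain learned thresholding through the best restricted isometry constant after preconditioning and column scaling.

Two separations are closest to our first theorem. Cahill, Chen and Wang [6] construct matrices with the null space property that no row operation brings to a prescribed restricted isometry constant below $1/\sqrt2$. We start from a stronger recovery property, allow column scaling, and obtain an unbounded gap of optimal order. Garg, Kleinberg and Peng [12] show that $W^TA$ can be close to the identity while the columns of $A$ are highly correlated. Our examples have correlated columns in every inner product.

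Lower bounds for solving linear systems by matrix–vector products are proved in [5, 10] with hidden random matrices, and we use that technique. Those bounds do not allow a preconditioner chosen with full knowledge of the matrix, which is the main difficulty here. Our instance-optimal upper bound uses the outlier argument of Axelsson and Lindskog [2] in the trace form of Spielman and Woo [21].

### 1.2 Our Contributions

We ask: *if ALISTA is fast on a dictionary, how slow can the best symmetric network be?*

Let $\mu$ be the coherence achieved by an unrestricted weight, let $s\le1/(4\mu)$, and put
$$\Lambda=ms^2\mu^2 .$$
The table gives the worst-case cost of halving the error once the support is known. For constant parameters it refers to the asymptotic rate. The notation $\tilde\Theta$ hides powers of $\log m$.

| Weight and parameters | Layers | At $s\asymp1/\mu\asymp\sqrt{m/\log m}$ |
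|---|---|---|
| Unrestricted, constant step | $O(1)$ | $O(1)$ |
| Symmetric, constant step | $\Theta(\Lambda)$ | $\Theta(m)$ |
| Symmetric, constant step and momentum | $\Theta(\Lambda^{1/2})$ | $\Theta(m^{1/2})$ |
| Symmetric, layer-dependent | $\tilde\Theta(\Lambda^{1/2})$ | $\tilde\Theta(m^{1/2})$ |
| Symmetric, instance-optimal | $\tilde\Theta(\min\{s,\Lambda^{1/3}\})$ | $\tilde\Theta(m^{1/3})$ |

First, we determine the best symmetric conditioning, using an explicit hard dictionary (Theorem 1). Second, we prove matching depth bounds for layer-dependent and instance-optimal parameters (Theorem 2). Lastly, we extend the cube-root lower bound to networks that must also find the support (Theorem 3).

## 2 Assumptions and Preliminaries

**Notation.** The columns of $A$ and $W$ are $a_i$ and $w_i$, and $A_S$ collects the columns indexed by $S$. Unmarked norms are Euclidean or spectral, $A^+$ is the pseudoinverse, and $P_V$ is the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

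**ALISTA with momentum.** Starting from $x^0=x^{-1}=0$, the model of [9] is
$$x^{k+1}=\eta^{p_k}_{\theta_k}\big(x^k+\gamma_kW^T(b-Ax^k)+\beta_k(x^k-x^{k-1})\big).\tag{1}$$
For $\theta\ge0$, the map $\eta^p_\theta$ sets entries of magnitude at most $\theta$ to zero. Among the other entries, it keeps the $p$ largest in magnitude unchanged and shrinks the rest by $\theta$. Ties are broken by index.

We call $W$ a *$\mu$-dual* of $A$ if $\langle w_i,a_i\rangle=1$ for all $i$ and $|\langle w_i,a_j\rangle|\le\mu$ for $i\ne j$. The least such $\mu$ is the generalized coherence of [8, 17]. It can be found by linear programming.

**Assumption 1.** $A$ has $m$ rows, unit columns and a $\mu$-dual, where $2\le s\le1/(4\mu)$ and $m\mu^2\ge512$.

The last condition excludes only a constant factor, because the Welch bound gives $m\mu^2\ge1/2$ when $n\ge2m$. We do not require full row rank. Throughout, $m,s,\mu$ satisfy the inequalities in Assumption 1.

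**The unrestricted benchmark.** Suppose $\|x^*\|_1\le R$. Run (1) with a $\mu$-dual, $\gamma_k=1$, $\beta_k=p_k=0$ and $\theta_k=\mu R2^{-k}$. Then, as in [8, 17],
$$\operatorname{supp}x^k\subseteq\operatorname{supp}x^*,\qquad\|x^k-x^*\|_1\le R2^{-k}.\tag{2}$$
Indeed, by induction the entries off the support do not exceed $\theta_k$, and the next error is at most $(s-1)\mu R2^{-k}+s\theta_k$.

**The restricted iteration.** The acceleration results of [9] apply after the support $S$ has been identified. At that point (1) reduces to
$$x_S^{k+1}=x_S^k+\gamma_kW_S^T(b-A_Sx_S^k)+\beta_k(x_S^k-x_S^{k-1}).\tag{3}$$
We start (3) at zero. Its error after $K$ layers is $q(W_S^TA_S)x_S^*$, where the polynomial $q$ depends only on the scalar parameters, has degree at most $K$, and satisfies $q(0)=1$. Every such $q$ with real roots is realized by taking $\beta_k=0$ and the reciprocals of the roots as step sizes.

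## 3 Methodologies and Theories

### 3.1 Preparation: Which Weights Are Symmetric

We call $W$ *symmetric* if $W=QA$ with $Q=Q^T$. This covers every symmetric Jacobian: if $M=W^TA$ is symmetric, then $M=A^TQA$ with $Q=(A^+)^TMA^+$. We impose neither positivity of $Q$ nor the normalization $\operatorname{diag}(A^TQA)=\mathbf 1$ used in [9]. All our upper bounds use $Q=G^TG$.

We call $W$ *symmetrizable* if $W=QAD$ with $Q$ symmetric and $D$ positive diagonal. The matrices $W_S^TA_S$ then have real eigenvalues. Let $\kappa_s(W)$ be the ratio of the largest to the smallest of these eigenvalues over all $|S|\le s$. Set $\kappa_s(W)=\infty$ if one of them is not positive.

In practice, ALISTA minimizes $\|W^TA\|_F$ subject to a unit diagonal. A minimizer is
$$w_i=\frac{(AA^T)^+a_i}{a_i^T(AA^T)^+a_i},$$
which is symmetrizable. The experiment in [9] therefore compares two symmetrizable weights. The lower bound in Theorem 1 applies to both.

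### 3.2 Constant Parameters: The Best Symmetric Conditioning

**Theorem 1.** *Let $n\ge m$ and $\Lambda_n=s\mu^2\min\{n,sm\}$.*

*(a) Every dictionary with at most $n$ columns that satisfies Assumption 1 has a weight $W=G^TGA$ with $\kappa_s(W)\le8\Lambda_n$.*

*(b) There is an explicit such dictionary for which every symmetrizable weight has $\kappa_s(W)\ge\Lambda_n/288$.*

Note that $\Lambda_n=\Lambda$ for $n\ge sm$. Even at constant redundancy $n=O(m)$, the condition number can be of order $\sqrt m$.

**Corollary 1.** *(a) Let $\rho$ be the largest spectral radius of the recursion (3) over all $|S|\le s$. Minimize it over symmetrizable weights and constant parameters. For the worst dictionary in Theorem 1,*
$$1-\rho=\Theta(\Lambda_n^{-1})\ \text{ without momentum},\qquad1-\rho=\Theta(\Lambda_n^{-1/2})\ \text{ with momentum}.$$

*(b) Some dictionary satisfying Assumption 1 has the following property. For every $G$ that annihilates no column, the normalized columns of $GA$ have coherence at least $1-64/(m\mu^2)\ge7/8$.*

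Take $\mu\asymp m^{-1/2}$ in (b). Then ALISTA recovers signals with order $\sqrt m$ nonzeros, while the coherence hypothesis of [9] fails for every $G$ at sparsity two.

### 3.3 Layer-Dependent and Instance-Optimal Parameters

A large condition number does not by itself slow down varying step sizes, since the eigenvalues might form a few clusters. The next theorem shows that on some dictionaries no choice of $Q$ gives such an escape. Define
$$K_*=\Big\lfloor c\min\big\{s,\ (\Lambda/\log^2m)^{1/3}\big\}\Big\rfloor .$$

**Theorem 2.** *Under Assumption 1 there is a weight $W=G^TGA$ for which (3) reaches any relative error $\epsilon\le1/2$, on every $s$-sparse signal, within*

- *$\lceil\sqrt\Lambda\log(2/\epsilon)\rceil$ layers, using parameters shared by all signals;*
- *$\min\{s,\,C\Lambda^{1/3}\log(2/\epsilon)\}$ layers, using parameters that depend on the signal.*

*Conversely, suppose $m\mu^2\ge C\log m$. There is a dictionary with at most $m^6$ columns, satisfying Assumption 1, for which (3) has the following properties for every symmetric weight.*

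*(a) For every $K\le m$ and all $(\gamma_k,\beta_k)_{k<K}$, some nonzero $s$-sparse signal satisfies*
$$\|x^K-x^*\|\ge\exp\big(-CK\sqrt{(\log m)/\Lambda}\big)\,\|x^*\|.$$

*(b) Some nonzero $s$-sparse signal satisfies $\|x^k-x^*\|\ge\|x^*\|/2$ for all $k\le K_*$ and all parameters, including parameters chosen with knowledge of $x^*$.*

Thus, on this dictionary, instance-optimal parameters cannot halve the initial error within $K_*$ layers. With a $\mu$-dual, one layer of (3) reduces it by a factor of four.

### 3.4 From the Support to the Whole Network

Thresholding and false positives take (1) outside the Krylov subspace of (3), so the full network needs a separate argument. That argument also covers adaptive controllers.

A *rule* measurably maps the history $(b,x^0,\dots,x^k,Ax^0,\dots,Ax^k)$ to $y_k\in\mathbb R^m$ and scalars $\beta_k,\theta_k,p_k$. It then sets
$$x^{k+1}=\eta^{p_k}_{\theta_k}\big(x^k+A^Ty_k+\beta_k(x^k-x^{k-1})\big).$$
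We regard iterates as finitely supported sequences, so a rule does not depend on $n$. A symmetric network is the rule with $y_k=\gamma_kQ(b-Ax^k)$.

**Theorem 3.** *Fix an integer $a\ge3$, put $T=m^a$, and let the constants $c,C$ depend on $a$. Suppose $m\mu^2\ge C\log m$. Let $\mathcal F$ be either*

*(i) the set of all networks (1) with a symmetric weight and parameters shared by all signals, or*

*(ii) any set of at most $2^T$ rules.*

*There is a dictionary with at most $m^{3a+2}$ columns, satisfying Assumption 1, with the following property. For each member of $\mathcal F$ there is an $s$-sparse signal, with $\|x^*\|\ge1$ and $\|x^*\|_1\le m^2$, on which at least one of the following holds:*

- *one of the first $K_*$ iterates has more than $T$ nonzero entries;*
- *all of the first $K_*$ iterates have error at least $\|x^*\|/2$.*

Case (i) allows arbitrary real weights. Case (ii) includes layer-dependent matrices $Q_k$ and recurrent controllers with at most $T$ trained bits, and the training may inspect the whole dictionary. By (2), unrestricted ALISTA reaches relative error $\epsilon$ on all these signals in $O(\log(m/\epsilon))$ layers without false positives.

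## 4 Conclusions and Discussions

In the worst case, a symmetric Jacobian costs a polynomial factor in depth. Momentum lowers the exponent from $1$ to $1/2$, and instance-optimal parameters lower it to $1/3$. Computing the weight by linear programming, without the symmetry constraint, avoids this cost. These results are consistent with the Gaussian experiments of [9].

The results have three limitations. The upper bounds concern the iteration on the support and do not bound the time needed to find it. The lower bounds of Theorems 2 and 3 do not allow the additional column scaling $D$. Theorem 3 does not cover dense iterates or rules with further access to the dictionary, such as HyperLISTA's exact evaluation of $\|A^+(Ax^k-b)\|_1$. Theorem 2(b) does cover arbitrary choices of the scalars in (3).

## References

[1] A. Aberdam, A. Golts, M. Elad. Ada-LISTA: Learned solvers adaptive to varying models. arXiv:2001.08456, 2020.

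[2] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

[3] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 1998.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[5] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[6] J. Cahill, X. Chen, R. Wang. The gap between the null space property and the restricted isometry property. arXiv:1506.03040, 2015.

[7] A. R. Calderbank, P. Cameron, W. Kantor, J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 1997.

[8] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

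[9] X. Chen, J. Liu, Z. Wang, W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.

[10] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[11] M. Elad. Optimized projections for compressed sensing. *IEEE Trans. Signal Process.*, 2007.

[12] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[13] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[14] A. Juditsky, A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.*, 2011.

[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[16] K. Lee, Y. Bresler, M. Junge. Oblique pursuits for compressed sensing. arXiv:1207.2681, 2012.

[17] J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

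[18] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[19] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

[20] K. Schnass, P. Vandergheynst. Dictionary preconditioning for greedy algorithms. *IEEE Trans. Signal Process.*, 2008.

[21] D. Spielman, J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

[22] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[23] B. Xin, Y. Wang, W. Gao, D. Wipf, B. Wang. Maximal sparsity with deep networks? *NeurIPS*, 2016.

## A Proof of Theorem 1 and Corollary 1

**Step 1: two preconditioners.** Let $W$ be a $\mu$-dual. The Kiefer–Wolfowitz theorem [15], a form of John's ellipsoid theorem, gives weights $c_i\ge0$ with $\sum_ic_i=\operatorname{rank}W\le m$ and the following properties. The matrix $Q=\sum_ic_iw_iw_i^T$ has the same range as $W$, and $w_i^TQ^+w_i\le1$ for all $i$, with equality when $c_i>0$.

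Cauchy–Schwarz gives $y^TQy\ge\|W^Ty\|_\infty^2$ for all $y$. Evaluating $c_iw_iw_i^T\preceq Q$ at $Q^+w_i$ gives $c_i\le1$. Hence $a_j^TQa_j\le1+m\mu^2$. For $s$-sparse $x$ we also have $\|W^TAx\|_\infty\ge\frac34\|x\|_\infty$. Therefore, for $|S|\le s$,
$$\lambda_{\min}(A_S^TQA_S)\ge\frac1{2s},\qquad\operatorname{tr}(A_S^TQA_S)\le2sm\mu^2.\tag{4}$$
It follows that $\kappa_s(QA)\le4\Lambda$.

Alternatively, take $Q=WW^T$. For $s$-sparse $x$,
$$\tfrac34\|x\|\le\|W^TAx\|\le(1+\mu\sqrt{ns})\|x\|.$$
So $\kappa_s(QA)\le4(1+ns\mu^2)\le8ns\mu^2$. The better of the two choices proves Theorem 1(a).

**Step 2: the hard dictionary.** Let $g=\lfloor s/2\rfloor$, and let $N$ be the largest power of two not exceeding $\min\{n/s,m/2\}$. Define $\delta>0$ by
$$\delta^{-2}=Ng^2\mu^2/8\ \ge\ \Lambda_n/288\ >\ 1 .$$

Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$. Let $v_1,\dots,v_N$ be the columns of $\begin{pmatrix}0&H\\H&0\end{pmatrix}$, where $H$ is an orthogonal Hadamard matrix of order $N/2$. Then $\langle u_\ell,v_\ell\rangle=0$ and $|\langle u_\ell,v_{\ell'}\rangle|\le\sqrt{2/N}$.

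Let $d$ be the largest power of four not exceeding $m/2$. Then $d>m/8\ge64/\mu^2$. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [7]. Since $d\ge16g$, they contain at least $8d\ge2N$ disjoint groups of $g$ vectors, each group lying in one basis.

Index $2N$ of these groups by $(\ell,\sigma)$, with $\sigma=\pm1$. Subtract from each vector the mean of its group, and call the results $h_{\ell\sigma t}$, $1\le t\le g$. Within a group they sum to zero and have inner products $\mathbf 1_{t=t'}-1/g$. Between groups the inner products have magnitude at most $4/\sqrt d\le\mu/2$.

In $\mathbb R^N\oplus\mathbb R^d\subseteq\mathbb R^m$, set
$$a_{\ell\sigma t}=(u_\ell+\sigma\delta v_\ell,\ h_{\ell\sigma t}),\qquad w_{\ell\sigma t}=\Big(\frac{u_\ell+\sigma\delta^{-1}v_\ell}{2g},\ h_{\ell\sigma t}\Big).$$
For $\ell=\ell'$, the first components of $w_{\ell\sigma t}$ and $a_{\ell'\sigma't'}$ have inner product $\mathbf 1_{\sigma=\sigma'}/g$. For $\ell\ne\ell'$, this inner product has magnitude at most $\sqrt{2/N}/(g\delta)=\mu/2$. Hence $W$ is a $\mu$-dual. The $2gN\le n$ columns of $A$ have equal norms, so rescaling $A$, and $W$ inversely, gives Assumption 1.

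**Step 3: no inner product helps.** Suppose $\kappa_s(QAD)<\infty$. Let $x_\ell^+$ and $x_\ell^-$ be supported on the $2g$ indices $(\ell,\sigma,t)$, with entries $1$ and $\sigma$ respectively. Before the rescaling,
$$Ax_\ell^+=2g\,u_\ell,\qquad Ax_\ell^-=2g\delta\,v_\ell .$$
Both bases of $\mathbb R^N$ are orthonormal, so
$$\sum_\ell u_\ell^TQu_\ell=\sum_\ell v_\ell^TQv_\ell .\tag{5}$$
Thus $0<v_\ell^TQv_\ell\le u_\ell^TQu_\ell$ for some $\ell$.

The extreme eigenvalues of $D_SA_S^TQA_S$ are the extreme values of $x^TA^TQAx/x^TD^{-1}x$ over vectors supported on $S$. The denominator is the same for $x_\ell^+$ and $x_\ell^-$. Hence $\kappa_s(QAD)\ge\delta^{-2}$, which proves Theorem 1(b).

**Step 4: the corollary.** Absorb the sign of $\gamma$ into $Q$. An eigenvalue $\lambda$ contributes to the recursion the roots $z_1,z_2$ of $z^2-(1+\beta-\gamma\lambda)z+\beta$. If both have modulus at most $\rho<1$, then
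$$\gamma\lambda=(1-z_1)(1-z_2)\in[(1-\rho)^2,(1+\rho)^2].$$
So $\rho\ge(\sqrt{\kappa_s}-1)/(\sqrt{\kappa_s}+1)$, and Polyak's parameters attain this value [19]. For $\beta=0$ the optimal value is $(\kappa_s-1)/(\kappa_s+1)$. Theorem 1 now gives part (a).

For part (b), use Step 2 with $s=2$ and $n=2m$, so that $\delta^{-2}\ge m\mu^2/32$. By (5), some $\ell$ has $\|Gv_\ell\|\le\|Gu_\ell\|$. The cosine between the two vectors $G(u_\ell\pm\delta v_\ell)$ is then at least $(1-\delta^2)/(1+\delta^2)\ge1-2\delta^2$. ∎

## B Random Blocks

The remaining lower bounds use many independent hard blocks. A matrix $Q$ could repair any one block, but it has too few entries to repair them all.

### B.1 Assembling a dictionary

Let $\bar n\ge m$ be a bound on the number of columns that is polynomial in $m$, and put
$$\nu^2=\frac{m\mu^2}{6\log\bar n}.$$
Our hypotheses allow us to assume that $\nu\ge2$ and that $m$ is large.

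A *block* is an invertible matrix $B$ of order at most $s$, with unit columns, such that every row of $B^{-1}$ has norm at most $\nu$. A *tile* consists of a random block $B$, a signal on its coordinates, and an independent Haar-distributed isometry $U$ into $\mathbb R^m$.

**Lemma 1.** *For independent tiles with at most $\bar n$ columns in total, $A=[U_1B_1,\dots,U_NB_N]$ satisfies Assumption 1 with probability at least $1-2/\bar n$.*

*Proof.* Take $W=[U_1B_1^{-T},\dots,U_NB_N^{-T}]$. The diagonal blocks of $W^TA$ are identities. By the spherical cap bound, each other entry exceeds $\mu$ in magnitude with probability at most $2e^{-m\mu^2/(2\nu^2)}=2\bar n^{-3}$. A union bound finishes the proof. ∎

Next we record the $\epsilon$-net theorem [4] for samples that need not be identically distributed.

**Lemma 2.** *Let $X_1,\dots,X_N$ be independent. Let $\mathcal E$ be a class of sets with $\Pr(X_i\in E)\ge\alpha\ge8/N$ for all $i$ and all $E\in\mathcal E$. Suppose $\mathcal E$ induces at most $\Delta$ membership patterns on any $2N$ points. Then the probability that some $E\in\mathcal E$ contains no $X_i$ is at most $2\Delta\,2^{-\alpha N/2}$.*

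*Proof.* Draw an independent copy of the sample. By Chebyshev's inequality, a missed set contains at least $\alpha N/2$ of the copies with probability at least $1/2$. Now swap each point with its copy by an independent fair coin, which preserves the joint law. A pattern with at least $\alpha N/2$ hits has all of them among the copies with probability at most $2^{-\alpha N/2}$. Sum over the patterns. ∎

We count patterns with Warren's theorem [22]: $h\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(CDh/d)^d$ sign patterns. When $d\le2m^2$ and $D,h$ are polynomial in $m$, this number is
$$\exp\big(O(m^2\log m)\big).\tag{6}$$

### B.2 A block that hides its signal

**Lemma 3.** *Let $r\ge16$, let $O\in\mathbb R^{2r\times r}$ be a Haar isometry, and fix a subspace $Y\subset\mathbb R^{2r}$ of dimension $r+1$. Let $z$ be a unit vector with $Oz\in Y$; it is almost surely unique up to sign. Suppose an adaptive procedure makes $t\le r/4$ products with $O$ or $O^T$. Then the vectors it multiplies by $O$ lie in a random subspace $V$ with $\mathbb E\|P_Vz\|^2\le14t/r$.*

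*Proof.* We maintain subspaces $V\subseteq\mathbb R^r$ and $L\subseteq\mathbb R^{2r}$, initially zero, with $OV\subseteq L$ and $O^TL\subseteq V$. The history determines $O$ on $V$ and $O^T$ on $L$. We may therefore assume that each query has one of two forms.

- A *forward* query is a unit vector $v\perp V$. We reveal $Ov$, add $v$ to $V$, and add $Ov$ to $L$.
- A *backward* query is a unit vector $u\perp L$. We reveal $O^Tu$ and $OO^Tu$. We add $v=O^Tu/\|O^Tu\|$ to $V$, and add $u$ and $OO^Tu$ to $L$. Note that $v$ is orthogonal to the old $V$.

Throughout, $\dim V\le t$ and $\dim L\le2t$. Left multiplication of $O$ by an orthogonal map that fixes $L$ pointwise leaves the history unchanged. So, given the history, the restriction of $O$ to $V^\perp$ is a Haar isometry into $L^\perp$.

Each query increases $\|P_Vz\|^2$ by $\langle v,z_2\rangle^2$, where $z_2=P_{V^\perp}z$ is taken before the query. We bound the conditional mean of this increase, and may assume $z_2\ne0$.

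Consider a forward query. The conditional law of $O$ is invariant under rotations of $V^\perp$, so the line through $z_2$ is uniform in $V^\perp$. The mean increase is at most $2/r$.

For a backward query, the increase is $\langle u,Oz_2\rangle^2/\|O^Tu\|^2$. The vector $Oz_2$ lies in the known subspace
$$E=(Y+OV)\cap L^\perp,\qquad\dim E\ge r+1-2t\ge r/2 .$$
We claim that the line through $Oz_2$ is uniform in $E$. Let $R$ be orthogonal and equal to the identity on $E^\perp$. Then $O'=RO$ has the same conditional law as $O$ and agrees with it on $V$. Since $O'z_2\in E\subseteq Y+O'V$, some $z_1'\in V$ satisfies $O'(z_1'+z_2)\in Y$. By uniqueness, the line associated with $O'$ is spanned by $ROz_2$. This proves the claim.

It follows that $\mathbb E\langle u,Oz_2\rangle^4\le3/(\dim E)^2\le12/r^2$. Moreover, $\|O^Tu\|^2$ has the law $\mathrm{Beta}(j/2,(h-j)/2)$, where $j=\dim V^\perp\ge3r/4$ and $h=\dim L^\perp\le2r$. Thus
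$$\mathbb E\|O^Tu\|^{-4}=\frac{(h-2)(h-4)}{(j-2)(j-4)}\le16 .$$
By Cauchy–Schwarz, the mean increase is at most $14/r$. Summing over the queries proves the lemma. ∎

**Lemma 4.** *Suppose $K_*\ge1$. There is a random block $B$ with a fully supported signal $x$ such that:*

1. *$Bx$ is deterministic, $\|x\|\ge1$, and $\|x\|_1\le m^2$.*
2. *Let an adaptive procedure make $K_*$ products with $B$ and $K_*$ with $B^T$. With probability at least $1/2$, the span of the vectors it multiplies by $B$ is at distance at least $\|x\|/2$ from $x$.*

*Proof.* **Step 1: construction.** Put $r=300K_*$ and $g=\lfloor s/(2r)\rfloor$. If $c$ is small, then $g\ge s/(4r)$. Split a Haar isometry $O\in\mathbb R^{2r\times r}$ into square upper and lower halves $Z_1,Z_2$, and set
$$F=\begin{pmatrix}Z_1&Z_1\\Z_2&-Z_2\end{pmatrix},\qquad F^{-1}=\frac12\begin{pmatrix}Z_1^{-1}&Z_2^{-1}\\Z_1^{-1}&-Z_2^{-1}\end{pmatrix}.$$
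With $\Pi=\mathbf 1\mathbf 1^T/g$ acting on $\mathbb R^g$, define
$$B=\frac{\sqrt g\,F\otimes\Pi+I\otimes(I-\Pi)}{\sqrt{2-1/g}},\qquad x=(\zeta,\zeta)\otimes\mathbf 1,\qquad\zeta=Z_1^{-1}e_r .$$
Both $F$ and $B$ have unit columns. Since $F(\zeta,\zeta)=(2e_r,0)$, the vector $Bx$ is deterministic. Almost surely $\zeta$ has no zero entry, and $\|\zeta\|\ge1$ because $\|Z_1\|\le1$.

**Step 2: the inverse.** We show that, with probability at least $1/2$,
$$\text{every row of }Z_1^{-1}\text{ and }Z_2^{-1}\text{ has norm at most }C\sqrt{r\log r}.\tag{7}$$
Write $O=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is standard Gaussian with halves $\Gamma_1,\Gamma_2$. Let $\xi$ be an independent standard Gaussian vector. Then $\|\Gamma_i^{-1}\xi\|/\|\xi\|$ has the law of $1/|\mathcal N(0,1)|$. Given $\Gamma_i$, the Paley–Zygmund inequality gives $\|\Gamma_i^{-1}\xi\|\ge\|\Gamma_i^{-1}\|_F/2$ with probability at least $3/16$. Together these facts give $\Pr(\|\Gamma_i^{-1}\|_F>\tau\sqrt r)\le C/\tau$.

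Since $\mathbb E\|\Gamma\|\le C\sqrt r$, with probability at least $3/4$ both halves satisfy $\|Z_i^{-1}\|_F\le\|\Gamma\|\|\Gamma_i^{-1}\|_F\le Cr$. Multiplying $O$ on the right by an independent Haar orthogonal matrix preserves its law. It replaces each row of $Z_i^{-1}$ by $\vartheta^TZ_i^{-1}$, with $\vartheta$ uniform on the sphere. Spherical concentration and a union bound over the $2r$ rows prove (7).

We condition on (7). Then $\|x\|_1\le m^2$, and the squared row norms of $B^{-1}$ are at most
$$2+Cr\log r/g^2\le2+C'r^3\log m/s^2\le\nu^2,$$
provided the constant in $K_*$ is small. So $B$ is a block.

**Step 3: hiding.** For $y\in\mathbb R^{2r}\otimes\mathbb R^g$, let $(y',y'')\in\mathbb R^r\times\mathbb R^r$ be its averages over the second factor. Computing $By$ requires only $O(y'+y'')$ and $O(y'-y'')$. Similarly, a product with $B^T$ requires two products with $O^T$.

Apply Lemma 3 with $t=4K_*$, taking $Y$ to be the subspace where the first $r-1$ coordinates vanish. Then $z=\pm\zeta/\|\zeta\|$. After conditioning on (7), we have $\mathbb E\|P_Vz\|^2\le112/300<3/8$. By Markov's inequality, $\|P_Vz\|^2\le3/4$ with probability at least $1/2$.

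Every $y$ in the span in question has $y'+y''\in V$. Hence
$$|\langle y,x\rangle|=|\langle y,(P_V\zeta,P_V\zeta)\otimes\mathbf 1\rangle|\le\|P_Vz\|\,\|x\|\,\|y\|.$$
This gives the stated distance. ∎

## C Proof of Theorem 2

**Step 1: upper bounds.** Use the matrix $Q$ from (4). All relevant eigenvalues lie in $[\lambda_-,4\Lambda\lambda_-]$, where $\lambda_-=1/(2s)$. On a positive interval with endpoint ratio $\kappa$, the Chebyshev polynomial of degree $K$, normalized to equal one at zero, has magnitude at most $2e^{-2K/\sqrt\kappa}$. Taking $\kappa=4\Lambda$ gives the first bound.

For the second bound, let $\tau=(4\Lambda)^{2/3}\lambda_-$. By (4), at most $(4\Lambda)^{1/3}$ eigenvalues $\lambda_i$ of $A_S^TQA_S$ exceed $\tau$. Multiply $\prod_{\lambda_i>\tau}(1-t/\lambda_i)$ by the normalized Chebyshev polynomial for $[\lambda_-,\tau]$ of degree $\lceil\frac12(4\Lambda)^{1/3}\log(2/\epsilon)\rceil$. The product has real roots and magnitude at most $\epsilon$ on the spectrum. Using all eigenvalues as roots instead gives exact recovery in $s$ layers, as observed in [9].

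**Step 2: tiles for (a).** We use the polynomial method, in the spirit of [18]. Take $\bar n=m^6$ and fix $1\le K\le m$. With $\Pi=\mathbf 1\mathbf 1^T/s$, let
$$B(\phi)=\sqrt s\,\sin\phi\;\Pi+\sqrt{\tfrac s{s-1}}\,\cos\phi\;(I-\Pi),\qquad x=\mathbf 1 .$$
The columns of $B(\phi)$ are unit vectors. The squared row norms of its inverse are at most $(s\sin\phi)^{-2}+(\cos\phi)^{-2}$. So $B(\phi)$ is a block whenever $\sin^2\phi\in[t_0,1/2]$, where $t_0=2/(s\nu)^2\le1/8$.

Fix $U$, $Q$ and a polynomial $q$ of degree at most $K$ with $q(0)=1$. The relative error on this tile is at least $|f(\phi)|$, where
$$f(\phi)=\tfrac1s\,\mathbf 1^Tq\big(B(\phi)U^TQUB(\phi)\big)\mathbf 1 .$$
This is a trigonometric polynomial of degree at most $K$ in $2\phi$. Its even part therefore equals $h(\sin^2\phi)$ for a polynomial $h$ of degree at most $K$. Since $B(0)\mathbf 1=0$, we have $h(0)=1$.

Let $t_0<\dots<t_K$ be the extremal points of the degree-$K$ Chebyshev polynomial for $[t_0,1/2]$. Lagrange interpolation at these points gives
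$$1=|h(0)|\le\Big(\frac{1+\sqrt{2t_0}}{1-\sqrt{2t_0}}\Big)^K\max_j|h(t_j)|\le e^{6K/(s\nu)}\max_j|h(t_j)| .$$
Draw $\phi$ uniformly from the $2K+2$ angles $\pm\arcsin\sqrt{t_j}$. For every $(Q,q)$, the event $f(\phi)^2\ge e^{-12K/(s\nu)}$ then has probability at least $1/(4m)$.

This event is a polynomial inequality of degree at most $2K+2$ in the entries of $Q$ and the coefficients of $q$. Draw $m^4$ independent tiles. By Lemma 2 and (6), with probability at least $1-e^{-cm^3}$, every pair $(Q,q)$ meets the event on some tile. Since $s\nu=\sqrt{\Lambda/(36\log m)}$, this is the bound in (a).

**Step 3: tiles for (b).** We may assume $K_*\ge1$. Take a tile from Lemma 4 and put $H=B^TU^TQUB$. Whatever the parameters, the first $K_*$ iterates of (3) lie in
$$\mathcal K=\operatorname{span}\{Hx,\dots,H^{K_*}x\}.$$
Fix $Q$ and $U$. Starting from the deterministic vector $Bx$, one can compute these generators and multiply each by $B$ using $K_*$ products of each kind. By Lemma 4, the event $\operatorname{dist}(x,\mathcal K)\ge\|x\|/2$ has probability at least $1/2$.

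Let $d_j$ and $d_j'$ be the Gram determinants of $(Hx,\dots,H^jx)$ and $(x,Hx,\dots,H^jx)$, with $d_0=1$. The squared distance is $d_j'/d_j$ for the largest $j\le K_*$ with $d_j\ne0$. The event is therefore determined by the signs of $d_j$ and $4d_j'-\|x\|^2d_j$. These are polynomials in $Q$ of degree at most $K_*(K_*+1)$. By Lemma 2 and (6), with probability at least $1-e^{-cm^3}$, every $Q$ meets the event on one of $m^4$ independent tiles.

**Step 4: assembly.** Concatenate the tiles of Step 3 with those of Step 2 for all $K\le m$. There are at most $(m+1)m^4s\le m^6$ columns. By Lemma 1 and a union bound, all required properties hold together with positive probability. ∎

## D Proof of Theorem 3

We may assume $K=K_*\ge1$. Put $M=T+4$ and $N=4KTM^2$. Draw $N$ independent tiles from Lemma 4, with $\bar n=m^{3a+2}\ge Ns$. Say that a run *fails* if its first $K$ iterates all have relative error at least $1/2$.

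**Step 1: pruned runs.** Fix a set $J$ of $M$ tile indices. For $\ell\in J$, the *pruned run* uses the signal of tile $\ell$ and replaces the columns of the other tiles in $J$ by zero.

Condition on the tiles outside $J$. For a fixed member of $\mathcal F$, the $M$ pruned runs are independent. Given $U_\ell$, run $\ell$ accesses $B_\ell$ only through $K$ products with $B_\ell^T$ and $K$ products with $B_\ell$. The latter are applied to the parts of $x^1,\dots,x^K$ in tile $\ell$. By Lemma 4, each pruned run fails with probability at least $1/2$.

Call $J$ *bad* if some member of $\mathcal F$ fails in none of its pruned runs.

**Step 2: a fixed set is rarely bad.** In case (ii), a union bound gives $\Pr(J\text{ is bad})\le2^T2^{-M}=1/16$.

In case (i), we count the failure patterns on any $2M$ pruned runs layer by layer, following [3]. Fix $p_0,\dots,p_{K-1}$, for which there are at most $(\bar n+1)^K$ choices. At most $2m^2$ real parameters remain.

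Suppose parameter space is partitioned so that, on each part, the first $k$ iterates of all the runs are polynomials of degree at most $2k$. The next inputs $v$ to $\eta$ are then polynomials of degree at most $2k+2$. The signs of $v_i\pm\theta_k$ and $v_i\pm v_j$ determine the branch of $\eta$. By (6), these signs split each part into at most $\exp(O(m^2\log m))$ pieces.

After $K$ layers and one more split for the error tests, there are at most $\exp(O(Km^2\log m))\le2^{m^3/8}$ patterns. Here we used $K\le m^{1/3}$. Apply Lemma 2 with $\alpha=1/2$ to the $M\ge m^3$ tiles, each tagged with its position. Again $\Pr(J\text{ is bad})\le1/16$.

By Markov's inequality and Lemma 1, we can fix a dictionary that satisfies Assumption 1 and for which at most a quarter of the sets $J$ are bad.

**Step 3: sparse runs are pruned runs.** Suppose some member of $\mathcal F$ fails on none of the $N$ tile signals, and that its first $K$ iterates on them always have at most $T$ nonzeros. Say that run $\ell$ *touches* a tile if one of these iterates is nonzero there. Each run touches at most $KT$ tiles.

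Choose $J$ uniformly at random. The expected number of ordered pairs $\ell\ne\ell'$ in $J$ such that run $\ell$ touches tile $\ell'$ is at most
$$NKT\,(M/N)^2=1/4 .$$
So there is a set $J$ that contains no such pair and is not bad.

For this $J$, every pruned run agrees with the true run for $K$ layers. Indeed, suppose they agree up to layer $k$. Their next inputs to $\eta$ then agree outside the removed tiles. On the removed tiles, the pruned input is zero. The true input there has magnitude at most $\theta_k$, because its output vanishes. The value of $\eta$ depends only on the entries that exceed $\theta_k$ in magnitude, so the next iterates agree.

Hence none of the pruned runs fails, which means that $J$ is bad. This contradiction proves the theorem. ∎
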